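# The confidence levels attainable in an ill-posed problem with repeated measurements

Claude

*Autonomous unpublished manuscript*

## Abstract

The right-hand side of $Ax=u$, where $A$ is a bounded injective operator on a separable Hilbert space, is measured $n$ times with i.i.d. errors of known law. Let $\alpha_n$ be the supremum of the confidence levels, uniform in $x$, of balls with a finite data-dependent radius. Let $\beta_n$ be the same supremum when only the empirical mean is used. We prove that $(1-\alpha_n)^{1/n}$ and $\beta_n^{1/n}$ are nonincreasing. In particular, averaging never raises the attainable level.

Whenever the range of $A$ is not closed, these inequalities and $\alpha_1=\beta_1$ are the only constraints, even for bounded centred errors. For example, for every $N$ there is such an error law under which $N+1$ measurements determine $x$ almost surely, while neither $N$ measurements nor the mean of any number of them can bound $\|x\|$ at a positive level.

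## Résumé

**Les niveaux de confiance accessibles dans un problème mal posé à mesures répétées.** Le second membre de $Ax=u$, où $A$ est borné et injectif sur un espace de Hilbert séparable, est mesuré $n$ fois avec des erreurs i.i.d. de loi connue. Soient $\alpha_n$ et $\beta_n$ les bornes supérieures des niveaux, uniformes en $x$, des boules de confiance de rayon aléatoire fini fondées respectivement sur l'échantillon et sur sa moyenne. Les suites $(1-\alpha_n)^{1/n}$ et $\beta_n^{1/n}$ sont décroissantes au sens large. Si l'image de $A$ n'est pas fermée, ce sont, avec $\alpha_1=\beta_1$, les seules contraintes.

## Version française abrégée

Dahmani et Bouhmila [2] donnent un domaine de confiance pour la pseudo-solution lorsque la projection de la moyenne empirique appartient à l'image de $A$. Nous cherchons quels niveaux restent accessibles pour la solution exacte, sans cette hypothèse.

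Le Théorème 1 déduit les deux monotonies de l'inégalité de Loomis–Whitney. Le Théorème 2 en établit la réciproque pour tout opérateur d'image non fermée, par une construction inspirée du partage de secret de Shamir. Pour certaines erreurs bornées, une mesure de plus fait ainsi passer du niveau zéro à la reconstruction exacte. Pour d'autres, elle produit l'effet inverse si l'on ne conserve que la moyenne.

## 1. Introduction

Throughout, $H$ is a real separable Hilbert space and $A:H\to H$ is linear and injective, with $\|A\|\le1$. We put $|A|=(A^*A)^{1/2}$ and write $\Pi$ for the orthogonal projection onto the closure of $\operatorname{Im}A$. The equation

$$Ax=u \tag{1}$$

is ill-posed when $\operatorname{Im}A$ is not closed. Its right-hand side is observed through

$$u_i=Ax+\xi_i,\qquad 1\le i\le n, \tag{2}$$

where the $\xi_i$ are independent with common law $\mu$. The empirical mean is denoted by $\bar u_n$.

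Dahmani and Bouhmila [2] consider centred errors satisfying Cramér's moment condition. They reduce the sample to $\bar u_n$, which they describe as an exhaustive estimate, and apply a perturbed Landweber algorithm to it. Their Corollary 2 states a confidence ball for the pseudo-solution $A^{-1}\Pi\bar u_n$, under the hypothesis

$$\Pi\bar u_n\in\operatorname{Im}A\quad\text{almost surely.} \tag{3}$$

Under (3), the difference between the pseudo-solution and $x$ has a law that does not depend on $x$. A large enough ball then covers $x$ itself with any prescribed probability less than one. However, (3) asks the projected errors to be as regular as the exact data. We determine which confidence statements about $x$ remain possible without it, and how much can be lost by averaging.

### 1.1. Confidence levels

The law $\mu$ is supposed known. A *confidence ball* has a centre $c\in H$ and a finite radius $r\ge0$, both Borel functions of the data. Its *level* is

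$$\inf_{x\in H}\mathbb P_x\{\|x-c\|\le r\}. \tag{4}$$

Let $\alpha_n$ be the supremum of (4) over balls built from $(u_1,\dots,u_n)$, and $\beta_n$ the supremum over balls built from $\bar u_n$.

Auxiliary randomization does not change these numbers (see Appendix A). Thus $\beta_n$ limits every ball computed from $\bar u_n$ and its Landweber iterates, including iterates perturbed independently of the data. Hypothesis (3) gives $\alpha_n=\beta_n=1$, and it always holds when $\operatorname{Im}A$ is closed.

### 1.2. Admissible sequences

A pair of sequences $(a_n)_{n\ge1}$, $(b_n)_{n\ge1}$ in $[0,1]$ is *admissible* if $a_1=b_1$ and, for all $n$,

$$(1-a_{n+1})^{1/(n+1)}\le(1-a_n)^{1/n},\qquad b_{n+1}^{1/(n+1)}\le b_n^{1/n}. \tag{5}$$

We show that, for each ill-posed operator, the admissible pairs are exactly the possible values of $(\alpha_n),(\beta_n)$.

Earlier work follows two lines. In model (2), regularized empirical means are consistent under a finite variance assumption, with rates under source conditions [8,9]. The authors of [8] remark that the individual measurements may carry further information. On the negative side, many statistical problems admit no bounded confidence set of positive level [1,3,4,7,13]; see [5] for the statistical view of inverse problems. Those impossibility theorems compare distant parameters whose observation laws are close, and their conclusion holds at every sample size.

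We know of no earlier description of how the attainable level can depend on $n$. The nearest analogue of (5) that we know is the monotonicity of $n$ times the variance of the Pitman estimator [10].

## 2. Results

The first theorem needs no moment assumption.

**Theorem 1.** *For every error law $\mu$, the pair $(\alpha_n),(\beta_n)$ is admissible.*

The second theorem is the converse. Put $H_\infty=\bigcap_{s>0}\operatorname{Im}|A|^s$.

**Theorem 2.** *Suppose that $\operatorname{Im}A$ is not closed, and let $(a_n),(b_n)$ be admissible. Let $\xi^0$ be an integrable centred random element of $H$, and let $\varepsilon>0$. On an enlarged probability space there is a centred error $\xi$, with $\|\xi-\xi^0\|\le\varepsilon$, whose law has the following properties for every $n\ge1$.*

1. *$\alpha_n=a_n$ and $\beta_n=b_n$.*
2. *Both levels are attained by balls of radius zero.*
3. *Both values are unchanged if the infimum in (4) is restricted to $x\in H_\infty$.*
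4. *$\Pi\bar u_n\notin\operatorname{Im}A$ almost surely.*

Taking $\xi^0=0$ gives bounded errors, which satisfy Cramér's condition. That condition therefore imposes no constraint beyond admissibility. The choice $a_n=b_n=1$ shows that (3) is not necessary for confidence balls to exist.

**Corollary 1.** *For every error law,*

$$\beta_n\le\alpha_1^{\,n},\qquad \alpha_n\ge1-(1-\alpha_1)^n. \tag{6}$$

*Either $\alpha_n=0$ for all $n$, or $\alpha_n\to1$ at least geometrically. Either $\beta_n=1$ for all $n$, or $\beta_n\to0$ at least geometrically. If $\mu$ is Gaussian, the numbers $\alpha_n,\beta_n$ are all $0$ or all $1$.*

**Corollary 2.** *Suppose that $\operatorname{Im}A$ is not closed, and let $N\ge1$. Each of the following situations occurs for some bounded centred error law.*

*(i) Any $x$ is recovered exactly, almost surely, from $N+1$ measurements. Every confidence ball built from $N$ measurements has level zero, and so does every ball built from $\bar u_n$, for any $n$.*

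*(ii) Any $x$ is recovered exactly, almost surely, from $\bar u_n$ when $n\le N$. Every confidence ball built from $\bar u_n$ has level zero when $n>N$.*

In situation (i), the laws of one measurement under distinct solutions are mutually singular, because their $(N+1)$-fold products are. The impossibility at $N$ measurements is therefore invisible to a comparison of two solutions. Neither situation conflicts with the consistency results of [8], which are pointwise in $x$.

The laws in Theorem 2 are designed to be extremal, and their decoding uses exact knowledge of $\mu$ and exact arithmetic. A threshold for $\alpha_n$ already occurs for impulsive errors with independent coordinates.

**Proposition 1.** *Let $(e_k)$ be unit vectors such that the $Ae_k$ are orthogonal and $\sum_k k\|Ae_k\|<\infty$. Let $B_k$ be independent Bernoulli variables with parameters $\pi_k\in(0,1)$ tending to $0$, and put*

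$$\xi=\sum_k k(B_k-\pi_k)Ae_k.$$

*Then $\alpha_n=1$ if $\sum_k\pi_k^n<\infty$, and $\alpha_n=0$ otherwise.*

## Appendix A

Every ball lies in the ball of centre $0$ and radius $\rho=\|c\|+r$. To compute $\alpha_n$ and $\beta_n$, it thus suffices to consider statements $\|x\|\le\rho$, with $\rho$ finite and Borel.

Suppose that $\rho=\rho(w,V)$ depends on the data $w$ and on an independent random element $V$ of known law. For $\kappa>0$, set

$$\rho_\kappa(w)=\min\{k\in\mathbb N:\ \mathbb P\{\rho(w,V)>k\}\le\kappa\}.$$

This function is finite and Borel, and

$$\mathbb P\{\rho(w,V)\ge R\}\le\kappa\quad\text{whenever }R>\rho_\kappa(w). \tag{7}$$

Replacing $\rho$ by $\rho_\kappa$ lowers the level by at most $\kappa$. Hence randomization changes neither $\alpha_n$ nor $\beta_n$.

**Proof of Theorem 1.** Write $\xi_{-i}$ for $(\xi_1,\dots,\xi_{n+1})$ with its $i$th entry removed. We use the Loomis–Whitney inequality [12] for product probability measures, a case of Finner's inequality [6]. It states that, for every Borel set $F\subset H^n$,

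$$\mathbb P\{\xi_{-i}\in F\text{ for all }i\le n+1\}\le\mu^{\otimes n}(F)^{(n+1)/n}. \tag{8}$$

Let $\rho$ have level $a$ for $n$ measurements. With $n+1$ measurements, use the radius $\max_i\rho(u_{-i})$. It fails exactly when every $\xi_{-i}$ belongs to

$$F_x=\{z\in H^n:\ \rho(Ax+z_1,\dots,Ax+z_n)<\|x\|\}.$$

Since $\mu^{\otimes n}(F_x)\le1-a$, inequality (8) gives $1-\alpha_{n+1}\le(1-a)^{(n+1)/n}$. Taking the supremum over $a$ proves the first inequality in (5).

For the second, put $S_n=\xi_1+\dots+\xi_n$. The substitution $y=nx$ shows that

$$\beta_n=\sup_\rho\ \inf_{y\in H}\mathbb P\{\|y\|\le\rho(Ay+S_n)\}. \tag{9}$$

Let $\rho$ have level $b$ in (9) for $n+1$ summands. Form $\rho_\kappa$ from the randomized radius $\rho(w+V)$, where $V$ has law $\mu$. For fixed $y$, define

$$C_y=\{\|y\|\le\rho(Ay+S_{n+1})\},\qquad G_y=\{z\in H^n:\ \|y\|\le\rho_\kappa(Ay+z_1+\dots+z_n)\}.$$

Conditioning on $\xi_{-i}$ and using (7), we get $\mathbb P(C_y\cap\{\xi_{-i}\notin G_y\})\le\kappa$ for each $i$. By (8),

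$$b\le\mathbb P(C_y)\le\mu^{\otimes n}(G_y)^{(n+1)/n}+(n+1)\kappa.$$

Taking the infimum over $y$ gives $b\le\beta_n^{(n+1)/n}+(n+1)\kappa$. Now let $\kappa\to0$ and take the supremum over $b$. Finally, $\alpha_1=\beta_1$ because $\bar u_1=u_1$. ∎

**Proof of Theorem 2.** Put $q_n=(1-a_n)^{1/n}$ and $p_n=b_n^{1/n}$. These sequences are nonincreasing, and $p_1+q_1=1$.

The construction uses polynomial blocks, modelled on Shamir's secret sharing scheme [15], to control the sample. It uses scalar blocks, modelled on erasure decoding of Reed–Solomon codes [14], to control the mean.

*Step 1. Coordinates.* The operator $|A|$ is injective and not bounded below. Its spectral projection on $(0,\delta]$ is therefore nonzero for every $\delta>0$.

Given any countable family of numbers $\delta_\lambda>0$, we can thus choose, inductively, disjoint compact intervals $I_\lambda\subset(0,\delta_\lambda]$ with nonzero spectral subspaces. Take a unit vector $e_\lambda$ in each. These vectors lie in $H_\infty$. The families $(e_\lambda)$ and $(Ae_\lambda)$ are orthogonal, and

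$$\|Ae_\lambda\|\le\delta_\lambda,\qquad \|A^*Ae_\lambda\|\le\delta_\lambda\|Ae_\lambda\|. \tag{10}$$

We divide the vectors into three families, with $k,\nu,l\ge1$:

$$e_{m,k,j}\ \ (m\ge1,\ 0\le j\le m),\qquad g_{m,k}\ \ (m\ge2),\qquad h_{\nu,l}.$$

The numbers $\delta_\lambda$ will be fixed in Step 2; the one attached to $h_{\nu,l}$ is written $\delta_{\nu,l}$. Set

$$f_{\nu,l}=\frac{Ah_{\nu,l}}{\|Ah_{\nu,l}\|},\qquad \sigma_{m,k}=\frac1k\min_j\big\||A|^{-k}e_{m,k,j}\big\|^{-1}\in(0,1/k].$$

Let $J_{m,k}$ be the linear map on polynomials of degree at most $m$ that sends $X^j$ to $e_{m,k,j}$.

*Step 2. The error.* The subspace $D=\operatorname{Im}A+\ker A^*$ is dense in $H$. Choose a dense sequence of distinct points $y_j\in D$, and let $Y$ be the first $y_j$ within $\varepsilon/4$ of $\xi^0$.

Independently of $\xi^0$ and of one another, take:

- $t$, uniform on $(0,1)$;
- polynomials $\eta_{m,k}$ of degree at most $m$, with independent coefficients uniform on $[-k^2,k^2]$;
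- scalars $\gamma_{m,k}$, for $m\ge2$, uniform on $[-k^2,k^2]$.

Enumerate as $(W_\nu)_{\nu\ge1}$ the following variables, which we call *messages*:

$$t^j\ \ (j\ge1),\qquad \mathbf 1_{\{Y=y_j\}},\qquad \eta_{m,k}(\sigma_{m,k}t/k^2),\qquad \gamma_{m,k}t^j\ \ (1\le j<m). \tag{11}$$

Each message has a deterministic bound that does not depend on the choices of Step 1. Define

$$
\begin{aligned}
\zeta=Y&+\sum_{m\ge1,\,k}\mathbf 1_{\{t<q_m\}}\,AJ_{m,k}\eta_{m,k}\\
&+\sum_{m\ge2,\,k}\mathbf 1_{\{t<1-p_m\}}\,\gamma_{m,k}\,Ag_{m,k}
+\sum_{\nu,l}\delta_{\nu,l}^{1/2}\,W_\nu\, f_{\nu,l}.
\end{aligned}\tag{12}
$$

We call these the polynomial, scalar and message series. By (10), we can fix the $\delta_\lambda$ so that the supremum norms of all their terms add up to at most $\varepsilon/4$, and so that $\sum_l\delta_{\nu,l}^{1/2}<\infty$ for every $\nu$.

Then $\|\zeta-\xi^0\|\le\varepsilon/2$, so $\xi=\zeta-\mathbb E\zeta$ is centred and $\|\xi-\xi^0\|\le\varepsilon$. As $\mathbb E\zeta$ is known, we may take as data

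$$v_i=u_i+\mathbb E\zeta=Ax+\zeta_i.$$

The variables belonging to $\zeta_i$ are written $t_i$, $Y_i$, $\eta^{(i)}_{m,k}$, $\gamma^{(i)}_{m,k}$ and $W^{(i)}_\nu$. Almost surely the $t_i$ are distinct.

Where the limit exists, put $L_\nu(v)=\lim_{l\to\infty}\delta_{\nu,l}^{-1/2}\langle v,f_{\nu,l}\rangle$. By (10), $|\langle Ax,f_{\nu,l}\rangle|\le\delta_{\nu,l}\|x\|$, and $f_{\nu,l}$ is orthogonal to $\ker A^*$. Thus $L_\nu$ vanishes on $D$. Orthogonality now gives, for every $x$,

$$L_\nu(v_i)=W_\nu^{(i)},\qquad L_\nu(n\bar v_n)=\sum_{i\le n}W_\nu^{(i)}. \tag{13}$$

So the sample reveals all the messages, and the mean reveals their sums.

This already proves property 4. Indeed, $\Pi\bar u_n\in\operatorname{Im}A$ means that $\bar u_n\in D$. By (13), any two outcomes with this property have the same value of $\sum_i t_i$, and this sum has no atom.

*Step 3. Recovery from the sample.* Suppose that $\max_i t_i\ge q_n$, an event of probability $a_n$. By (13), we know $t_i$, $Y_i$ and the message series of each $\zeta_i$. After subtracting $Y_i$ from $v_i$, the coordinates along the orthogonal vectors $Ae_{m,k,j}$ give the polynomials

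$$\theta_{m,k}+\mathbf 1_{\{t_i<q_m\}}\eta^{(i)}_{m,k},\qquad i\le n, \tag{14}$$

where $\theta_{m,k}$ is formed from the corresponding coordinates of $Ax$.

If $m\ge n$, a known index $i$ satisfies $t_i\ge q_n\ge q_m$, and (14) gives $\theta_{m,k}$ directly.

If $m<n$, evaluate (14) at $\sigma_{m,k}t_i/k^2$ and remove the error term, whose value there is known from (11). This gives $\theta_{m,k}$ at $n\ge m+1$ distinct points, which determines it.

The polynomial series of $\zeta_1$ is therefore known. So is its scalar series, since $t_1$ and $\gamma^{(1)}_{m,k}t_1$ are messages. We obtain $Ax=v_1-\zeta_1$. The unperturbed Landweber iteration [11], applied to these exact data, converges to $x$.

All these operations are Borel; we return $0$ wherever they are undefined. The resulting estimator equals $x$ with probability at least $a_n$, for every $x\in H$.

*Step 4. Recovery from the mean.* Suppose that $\min_i t_i\ge1-p_n$, an event of probability $b_n$. By (13), we know $\sum_iY_i$ and the sum of the message series. We also know the power sums of the $t_i$, and hence the set $\{t_1,\dots,t_n\}$.

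The polynomial series all vanish, because $t_i\ge1-p_n\ge1-p_1=q_1\ge q_m$. The scalar terms with $m\le n$ vanish, because $1-p_m\le1-p_n$.

For $m>n$, we know

$$\sum_{i\le n}\gamma^{(i)}_{m,k}t_i^{\,j},\qquad 1\le j\le n.$$

The $t_i$ are distinct and nonzero, so this Vandermonde system gives the value $\gamma^{(i)}_{m,k}$ attached to each $t_i$. Thus $\sum_i\zeta_i$ is known. As in Step 3, we obtain a Borel function of $\bar u_n$ that equals $x$ with probability at least $b_n$.

It remains to show that no ball does better, even on $H_\infty$. We use the following elementary fact. Translating the uniform law on a box with sides $\ell_j$ by a vector $(s_j)$ changes the probability of any event by at most

$$\sum_j|s_j|/\ell_j. \tag{15}$$

*Step 5. The bound $\alpha_n\le a_n$.* We compare two mixtures, in the manner of Le Cam. Fix $n$ and a radius $\rho$. Write $\rho[x]$ for its value on the data $(Ax+\zeta_i)_{i\le n}$.

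Independently of the errors, take independent polynomials $\Theta_k$ of degree at most $n$, with independent coefficients uniform on $[-\sigma_{n,k},\sigma_{n,k}]$. Put

$$Z=\sum_kJ_{n,k}\Theta_k,\qquad Z_k=Z+k\,e_{n,k,n}.$$

For $k\ge s$ we have $\||A|^{-s}J_{n,k}\Theta_k\|^2\le(n+1)/k^2$, and these vectors are orthogonal. Hence $Z$ and $Z_k$ belong to $H_\infty$. Moreover, $\|Z_k\|\ge k-1$.

Condition on $(t_1,\dots,t_n)$, and suppose that $\max_it_i<q_n$. For fixed $k$, let

$$Q(X)=\prod_{i\le n}\big(X-\sigma_{n,k}t_i/k^2\big).$$

Consider the translation

$$\Theta_k\mapsto\Theta_k+k(X^n-Q),\qquad \eta^{(i)}_{n,k}\mapsto\eta^{(i)}_{n,k}+kQ\quad(i\le n). \tag{16}$$

It changes no message, since $Q$ vanishes at each evaluation point. All the indicators $\mathbf 1_{\{t_i<q_n\}}$ equal one, so it adds $kAe_{n,k,n}$ to every observation. It therefore turns the data for $Z$ into the data for $Z_k$.

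Write $|\cdot|_1$ for the sum of the absolute values of the coefficients. Then $|Q|_1\le2^n$ and $|X^n-Q|_1\le2^n\sigma_{n,k}/k^2$. By (15), the translation (16) changes conditional probabilities by at most

$$\frac{k\,2^n\sigma_{n,k}/k^2}{2\sigma_{n,k}}+n\,\frac{k\,2^n}{2k^2}=\frac{(n+1)2^{n-1}}k.$$

The level of $\rho$ on $H_\infty$ is at most its average coverage at $Z_k$, and

$$\mathbb P\{\|Z_k\|\le\rho[Z_k]\}\le\mathbb P\{\max_it_i\ge q_n\}+\mathbb P\{\rho[Z]\ge k-1\}+\frac{(n+1)2^{n-1}}k.$$

Since $\rho[Z]$ is finite and does not depend on $k$, the right-hand side tends to $a_n$.

*Step 6. The bound $\beta_n\le b_n$.* For $n=1$ this is Step 5. Let $n\ge2$, and put

$$d_i=\Big(t_i\prod_{j\ne i}(t_i-t_j)\Big)^{-1}.$$

Lagrange interpolation gives $\sum_id_it_i^{\,j}=0$ for $1\le j<n$.

For each fixed nonempty $I\subset\{1,\dots,n\}$, the rational function $\sum_{i\in I}d_i$ has a pole along $t_i=0$ when $i\in I$. It is thus not identically zero. Consequently, almost surely none of these finitely many functions vanishes.

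Condition on $(t_1,\dots,t_n)$, and suppose that $I=\{i:t_i<1-p_n\}$ is nonempty. Put $c_i=d_i/\sum_{j\in I}d_j$ for all $i\le n$, and consider the translation

$$\gamma^{(i)}_{n,k}\mapsto\gamma^{(i)}_{n,k}+kc_i\qquad(i\le n).$$

It preserves the sums of the messages and adds $kAg_{n,k}$ to $\sum_i\zeta_i$. It therefore turns the mean for $x=0$ into the mean for $x=(k/n)g_{n,k}\in H_\infty$.

By (15), the coverage at this last point of any radius $\rho$ built from the mean is at most

$$b_n+\mathbb P_0\{\rho\ge k/n\}+\mathbb E\Big[\mathbf 1_{\{I\ne\emptyset\}}\min\Big(1,\frac1{2k}\sum_i|c_i|\Big)\Big].$$

The last two terms tend to $0$ as $k\to\infty$, by finiteness of $\rho$ and dominated convergence. Steps 3 to 6 together prove properties 1, 2 and 3. ∎

**Proof of Corollary 1.** Theorem 1 gives $\beta_n\le\beta_N^{n/N}$ and $1-\alpha_n\le(1-\alpha_N)^{n/N}$ for $n\ge N$. This yields (6) and the two alternatives.

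If $\mu$ is Gaussian, the vector $(u_i-\bar u_n)_{i\le n}$ is independent of $\bar u_n$, and its law does not depend on $x$. A radius built from the sample is then a randomized radius built from the mean, so $\alpha_n=\beta_n$. Hence $\alpha_1\le\alpha_n=\beta_n\le\alpha_1^n$ for all $n$, which proves the last assertion. ∎

**Proof of Corollary 2.** Apply Theorem 2 with $\xi^0=0$. For (i), take $a_n=\mathbf 1_{\{n>N\}}$ and $b_n=0$. For (ii), take $a_n=1$ and $b_n=\mathbf 1_{\{n\le N\}}$. Both pairs are admissible. ∎

**Proof of Proposition 1.** After a known translation, the data are $v_i=Ax+\sum_kkB_k^{(i)}Ae_k$. The events $E_k=\{B_k^{(i)}=1\text{ for all }i\le n\}$ are independent, with probabilities $\pi_k^n$.

The differences $v_1-v_i$ determine

$$\max_i\big(B^{(1)}_k-B^{(i)}_k\big)=B_k^{(1)}-\mathbf 1_{E_k},$$

so the data determine $Ax+\sum_kk\mathbf 1_{E_k}Ae_k$. If $\sum_k\pi_k^n<\infty$, this sum almost surely has finitely many nonzero terms. We then recover $x+\sum_kk\mathbf 1_{E_k}e_k$. Its distance to $x$ is finite and has a law free of $x$, so $\alpha_n=1$.

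Suppose now that $\sum_k\pi_k^n=\infty$. Fix a radius $\rho$ and a number $R$, and put $C=\{\rho\ge R\}$. The variables $\pi_k^{-n/2}(\mathbf 1_{E_k}-\pi_k^n)$ are orthogonal in $L^2$, with norms at most one. Bessel's inequality gives

$$\sum_k\pi_k^n\big(\mathbb P_0(C\mid E_k)-\mathbb P_0(C)\big)^2\le1.$$

Hence $\mathbb P_0(C\mid E_k)\to\mathbb P_0(C)$ along a subsequence.

The data for $x=ke_k$, conditioned on $B_k^{(1)}=\dots=B_k^{(n)}=0$, have the same law as the data for $x=0$ conditioned on $E_k$. For $k\ge R$, the level of $\rho$ is therefore at most $n\pi_k+\mathbb P_0(C\mid E_k)$. Letting $k\to\infty$ along the subsequence, and then $R\to\infty$, gives $\alpha_n=0$. ∎
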